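# An interior-point penalty active-set trust-region algorithm for Lipschitz problems: bounded iterates converge almost surely on subanalytic data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We modify El-Sobky's interior-point penalty active-set trust-region algorithm so that it handles equality constraints, inequality constraints and bounds when the problem functions are only locally Lipschitz. The method uses function values, together with gradients at randomly sampled interior points. No bound is assumed on the Hessian approximations or on the penalty parameter.

The following statements hold for almost every run with bounded iterates. Each limit point is feasible or stationary for the constraint violation. Feasible limit points of the iterates at which the penalty is raised satisfy Clarke's Fritz John conditions in Lagrangian form. If the constraints are subanalytic, all feasible limit points do. If the objective is also subanalytic, the iterates have finite length and converge at a polynomial rate, whose exponent depends on the problem and the run. None of this requires feasibility or a constraint qualification. The main tool is a Łojasiewicz inequality for convex combinations of nearby gradients, measured in the Coleman–Li scaling.

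## 1. Introduction

The subject of this paper is the problem

$$
\begin{array}{ll}
\text{minimize} & f(x)\\
\text{subject to} & a_i(x)=0\ \ (i\in E),\qquad a_i(x)\le 0\ \ (i\in I),\qquad \alpha\le x\le\beta .
\end{array}\tag{1.1}
$$

Here $x\in\mathbb R^n$, the sets $E$ and $I$ partition $\{1,\dots,m\}$, and the bounds $\alpha<\beta$ may have infinite entries. We write $F=\{x:\alpha\le x\le\beta\}$ and $A=(a_1,\dots,a_m)^T$.

El-Sobky [1] treats (1.1) by combining the active-set matrix $W$ of [2], a quadratic penalty function $\phi$, the Coleman–Li scaling $Z$ of [3], and a trust region. The data are assumed twice continuously differentiable, with bounded values, derivatives and Hessian approximations. The main result, [1, Theorem 9.1], asserts that

$$\liminf_{k\to\infty}\big[\|Z_k\nabla f_k\|+\|Z_k\nabla A_kW_kA_k\|\big]=0.\tag{1.2}$$

Its proof takes the penalty parameter $r_k$ to be eventually constant and passes through

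$$\liminf_{k\to\infty}\big[\|Z_k\nabla\phi(x_k;r_k)\|+\|Z_k\nabla A_kW_kA_k\|\big]=0.\tag{1.3}$$

Without the restriction on $r_k$, only (1.3) can hold in general. Take $F=[-2,2]^2$, $f(x)=x^{(1)}$ and the constraint $x^{(1)}=0$. For all $x\in F$ and $r\ge1$, the first diagonal entry of $Z$ is at least $1$, so $\|Z\nabla f\|\ge1$. We therefore strengthen the theorem in the form (1.3). We do so for nondifferentiable data, an extension proposed as future work in [1].

For nondifferentiable constrained problems, stationarity of limit points has been proved for gradient-sampling, penalty and direct-search methods [4–6]. Finite-time bounds for approximate stationarity in the sense of Goldstein [7] are known without constraints [8,9], with Lipschitz inequality constraints [10], and over convex sets [11]. These results do not show that the iterates converge.

Convergence of iterates is usually derived from a Łojasiewicz inequality. The standard scheme [12] needs a subgradient whose norm is bounded by a multiple of the step length, which a gradient oracle does not provide near a kink. Its constrained versions assume regularity of the constraints [13,14] or a fixed penalty parameter [15]. The closest result for general tame Lipschitz functions is that of Lai and Song [16], who prove convergence of bounded, unconstrained subgradient sequences with steps of order $1/k$. Fast local rates for unconstrained Goldstein-type methods are known under additional growth and structure conditions [17,18].

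For a modified algorithm, we prove the following with probability one.

1. For bounded Lipschitz data, a nonsmooth form of (1.3) holds, and every limit point is feasible or stationary for the violation (Theorem 9.1). If the gradients are also Lipschitz, (1.3) holds with the entries of $Z_k$ capped at $1$, and its second term tends to zero along the whole sequence (Corollary 9.2).
2. If the iterates are bounded and the constraints are *tame*, for example semialgebraic or subanalytic, every feasible limit point is a Fritz John point. The objective may be any locally Lipschitz function (Theorem 9.1).
3. If the objective is tame as well, bounded iterates have finite length and converge at a polynomial rate to one Fritz John point or one infeasible stationary point (Theorem 9.3).

The third statement is the main result. It needs no differentiability, weak convexity, proximal oracle, feasibility or constraint qualification. We know of no earlier method with this guarantee.

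Section 2 sets up the penalty function and the trial steps, and Section 3 gives the algorithm. The convergence theory occupies Sections 4–9, and Section 10 records its limits.

Norms are Euclidean unless marked otherwise, and $x^{(l)}$ is the $l$th component of $x$. The columns of $\nabla A$ are the constraint gradients. A subscript $k$ means evaluation at $x_k$. The letter $C$ denotes a positive constant that may change from line to line.

## 2. The penalty function and the scaled subproblem

As in [1,2], let $W(x)$ be the diagonal matrix whose $i$th entry is $0$ if $i\in I$ and $a_i(x)<0$, and is $1$ otherwise. Put

$$A^+(x)=W(x)A(x),\qquad V(x)=\tfrac12\|A^+(x)\|^2,\qquad \phi(x;r)=f(x)+rV(x).$$

Then $\|A^+(x)-A^+(y)\|\le\|A(x)-A(y)\|$.

Let $D$ be the set of points of $\operatorname{int}F$ at which both $f$ and $A$ are differentiable. For locally Lipschitz data, $D$ has full measure in $\operatorname{int}F$. On $D$ we have $\nabla\phi=\nabla f+r\nabla A\,A^+$. For $h$ equal to $f$, $V$ or $\phi(\cdot\,;r)$, we use the following form of Goldstein's subdifferential:

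$$\partial_\delta h(x)=\operatorname{conv}\{\nabla h(y):y\in D,\ \|y-x\|<\delta\}.$$

For $x\in F$ and $g\in\mathbb R^n$, let $Z(x,g)$ be the Coleman–Li matrix with entries capped at $1$:

$$z^{(l)}=\begin{cases}\min\{1,x^{(l)}-\alpha^{(l)}\}^{1/2},&g^{(l)}\ge0,\\ \min\{1,\beta^{(l)}-x^{(l)}\}^{1/2},&g^{(l)}<0.\end{cases}$$

On bounded sets the cap changes the entries only by a bounded factor. Our criticality measure is

$$\chi(x,g)=\|Z(x,g)g\|.$$

It is positively homogeneous in $g$, and it vanishes exactly when $-g$ is normal to $F$ at $x$.

Each map $g^{(l)}\mapsto z^{(l)}g^{(l)}$ is continuous and piecewise linear, with slopes in $[0,1]$. Hence

$$|\chi(x,g)-\chi(x',g')|\le\|g-g'\|+\|g\|\,\|x-x'\|^{1/2}.\tag{2.1}$$

Moreover, $\chi(x,\cdot)^2$ is convex, and its gradient $2Z(x,g)^2g$ is $2$-Lipschitz. Therefore

$$\chi(x,g+h)^2\le\chi(x,g)^2+2h^TZ(x,g)^2g+\|h\|^2.\tag{2.2}$$

Two trial steps are associated with $x\in\operatorname{int}F$, a vector $g\ne0$ and a radius $\delta$. Write $Z=Z(x,g)$ and $\chi=\chi(x,g)$.

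The *model step* is formed as in [1]. One approximately minimizes $(Zg)^Ts+\frac12s^TBs$ over a trust region and damps $Zs$ so as to stay in $\operatorname{int}F$. The matrix $B$, the radius of that region and the accuracy may be chosen by any measurable rule. Our proofs use only that the resulting point is interior.

The *Cauchy step* and its predicted reduction are

$$d^c=-tZ^2g,\qquad t=\tfrac12\min\Big\{\frac{\delta}{\chi},\frac1{\|g\|}\Big\},\qquad Pred=-g^Td^c=t\chi^2.\tag{2.3}$$

These definitions give

$$x+2d^c\in F,\qquad \|d^c\|\le t\chi\le\delta/2,\qquad Pred\ge\chi\|d^c\|.\tag{2.4}$$

## 3. An interior-point trust-region algorithm

### 3.1. Evaluating and accepting a step

Fix $\eta\in(0,\frac14]$. A trial step $d$ is *acceptable* if

$$Ared:=\phi(x;r)-\phi(x+d;r)\ \ge\ \eta\max\{Pred,\ \chi(x,g)\|d\|\}.\tag{3.1}$$

For the Cauchy step this is the usual test $Ared\ge\eta\,Pred$.

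After a rejection we keep the radius and improve $g$ with a gradient sampled along the rejected step. This device comes from [8,9], and inequality (2.2) allows it to be used with the Coleman–Li scaling.

**Algorithm 3.1 (Step).** The inputs are $x\in\operatorname{int}F$, $r$, $\delta$ and a tolerance $\varepsilon$. Let $\rho=\frac12\min\{\delta,\operatorname{dist}(x,\mathbb R^n\setminus F)\}$.

1. Draw $y$ uniformly from the open ball of radius $\rho$ about $x$. Set $g=\nabla\phi(y;r)$ and $N=1$.
2. If $\chi(x,g)\le\varepsilon$, return $g$ and declare the iteration *critical*.
3. Compute (2.3) and, if desired, a model step. If either step is acceptable, return it together with $g$.
4. Draw $\sigma$ uniformly from $[0,1]$ and, independently, $\xi$ uniformly from the open unit ball. Set
$$y=x+\sigma d^c+\tau\xi,\qquad \tau=\min\{\rho,\ t\chi(x,g)/N\}.$$
Replace $g$ by a minimizer of $\chi(x,\cdot)$ on the segment from $g$ to $\nabla\phi(y;r)$. Increase $N$ by one and go to 2.

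In Step 4, $y$ is the midpoint of $x+2\sigma d^c\in F$ and $x+2\tau\xi\in\operatorname{int}F$. Thus every sample is interior and satisfies $\|y-x\|<\delta$. Every sample has a density, so it lies in $D$ almost surely. Consequently $g\in\partial_\delta\phi(x;r)$ throughout.

### 3.2. Updating the parameters

The iterations are grouped into *stages* $j=0,1,\dots$, each ending with a critical iteration. Stage $j$ uses the penalty parameter $\bar r_j$, the tolerance $2^{-j}$ and the radius $\bar r_j^{-2}$. The point and the vector $g$ of its critical iteration are denoted by $\bar x_j$ and $\bar g_j$. We write $\bar f_j=f(\bar x_j)$ and $\bar V_j=V(\bar x_j)$.

In [1] the penalty parameter is doubled when a test fails. Here it grows at every stage, and a failed test doubles its *growth factor* $\kappa$.

**Algorithm 3.2 (Update at the end of stage $j$).** If $j\ge1$ and

$$\bar r_{j-1}|\bar V_j-\bar V_{j-1}|>4^{-j},\tag{3.2}$$

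replace $\kappa$ by $2\kappa$. In all cases, then set $\bar r_{j+1}=\kappa\bar r_j$.

### 3.3. The master algorithm

**Algorithm 3.3.**

0. Choose $x_0\in\operatorname{int}F$. Set $k=j=0$, $\bar r_0=1$ and $\kappa=4$.
1. Run Algorithm 3.1 at $x_k$ with $r_k=\bar r_j$, $\delta_k=r_k^{-2}$ and $\varepsilon_k=2^{-j}$. Call the returned vector $g_k$, and put $\chi_k=\chi(x_k,g_k)$.
2. If a step $d_k$ was returned, set $x_{k+1}=x_k+d_k$. Otherwise set $x_{k+1}=x_k$, run Algorithm 3.2 and increase $j$ by one.
3. Increase $k$ by one and go to 1.

No problem constants are needed. With $Ared_k=0$ at critical iterations, every iteration satisfies

$$r_k\ge\varepsilon_k^{-2},\qquad Ared_k\ge\eta\chi_k\|x_{k+1}-x_k\|.\tag{3.3}$$

## 4. General assumptions

The first assumption concerns the problem and is in force throughout. The second concerns a run of the algorithm.

**[A1]** The functions $f$ and $A$ are locally Lipschitz on an open set containing $F$.

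**[A2]** There is a convex set $\Omega\subseteq F$, containing $\{y\in F:\|y-x_k\|\le\delta_k\}$ for every $k$, on which $f$ and $A$ are bounded and $L$-Lipschitz.

Given A1, every run with bounded iterates satisfies A2. The conditions of [1] on second derivatives and Hessian approximations have been dropped.

For the stronger conclusions, fix a polynomially bounded o-minimal structure on the real field [19]. The semialgebraic sets and the globally subanalytic sets are examples. We call a function **tame** if its restriction to the intersection of $F$ with each closed ball is definable in this structure.

With the second choice, all continuous subanalytic functions are tame. They include everything built from real-analytic functions by finitely many compositions, maxima, minima and absolute values.

We use four standard facts [19].

- **(T1)** Sets and maps given by first-order formulas in definable data are definable. This covers closures, suprema, derivatives and rational powers. A definable subset of $\mathbb R$ is a finite union of points and intervals.
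- **(T2)** A definable family of nonempty sets has a definable selection.
- **(T3)** For a definable family of functions of one variable, there is an integer $M$ with the following property. The domain of each member is the union of a finite set and at most $M$ open intervals, on each of which the function is $C^1$ and monotone.
- **(T4)** A definable function that tends to $0$ as $t\downarrow0$ is $O(t^\theta)$ for some $\theta>0$.

## 5. Stationary points

Let $\mathcal J(x)$ be Clarke's generalized Jacobian of $(f,A)$. It is the convex hull of all limits $(p,J)$ of $(\nabla f(y),\nabla A(y))$ as $y\to x$. The map $\mathcal J$ is upper semicontinuous, with compact convex values [20, Section 2.6].

**Definition 5.1 (Fritz John point).** A feasible point $x$ is a *Fritz John point* if there are $(p,J)\in\mathcal J(x)$ and $(\gamma,\nu)\ne0$ such that

$$\chi(x,\gamma p+J\nu)=0,\qquad\gamma\ge0,\qquad \nu_i\ge0\ \text{ and }\ \nu_ia_i(x)=0\quad(i\in I).$$

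It is a *KKT point* if this holds with $\gamma=1$. A feasible point is *regular* if these conditions cannot hold with $\gamma=0$.

The vector $\gamma p+J\nu$ is a Clarke subgradient of the Lagrangian $\gamma f+\nu^TA$. This is more restrictive than choosing a subgradient of each function separately. For example, take the equality constraint $a(x)=x^{(2)}-|x^{(1)}|=0$, the objective $f=\frac12x^{(1)}-a$, and no bounds. Then $0\in\partial f(0)+\partial a(0)$, but the origin fails Definition 5.1.

**Definition 5.2 (Infeasible Mayer–Bliss point).** A point $x\in F$ is an *infeasible Mayer–Bliss point* if $A^+(x)\ne0$ and $\chi(x,JA^+(x))=0$ for some $(p,J)\in\mathcal J(x)$.

**Definition 5.3 (Asymptotically stationary point).** A point $x_*\in F$ is *asymptotically stationary* if there are sequences

$$u_i\to x_*,\qquad u_i\in\operatorname{int}F,\qquad R_i\to\infty,\qquad h_i\in\partial_{R_i^{-2}}\phi(u_i;R_i)\tag{5.1}$$

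such that $\chi(u_i,h_i)\to0$.

This is a nonsmooth relative of the sequential optimality conditions in [21]; see also [5]. It stays informative when the Fritz John conditions are vacuous. For $f=x^{(1)}$, the constraint $(x^{(2)})^2=0$ and no bounds, every feasible point is a Fritz John point and none is asymptotically stationary.

**Lemma 5.1.** *Let (5.1) hold, and put $\nu^i=R_iA^+(u_i)$.*

*(a) If $\chi(u_i,h_i)/R_i\to0$, then $x_*$ is feasible or is an infeasible Mayer–Bliss point.*

*(b) If $\chi(u_i,h_i)\to0$ and $x_*$ is feasible, then $x_*$ is a Fritz John point. If it is also regular, then $\{\nu^i\}$ is bounded and $x_*$ is a KKT point.*

**Proof.** For $\|y-u_i\|<R_i^{-2}$ we have $\|R_iA^+(y)-\nu^i\|=O(1/R_i)$. Hence

$$h_i=p_i+J_i\nu^i+O(1/R_i),$$

where $(p_i,J_i)$ is a convex combination of the pairs $(\nabla f(y),\nabla A(y))$ at such points $y$. The pairs $(p_i,J_i)$ are bounded, and their cluster points lie in $\mathcal J(x_*)$.

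(a) Along a subsequence, $h_i/R_i\to JA^+(x_*)$ with $(p,J)\in\mathcal J(x_*)$. Homogeneity and (2.1) give $\chi(x_*,JA^+(x_*))=0$.

(b) Every subsequence has a further subsequence on which $(p_i,J_i)\to(p,J)$ and $(1,\nu^i)/(1+\|\nu^i\|)\to(\gamma,\nu)\ne0$. Dividing $h_i$ by $1+\|\nu^i\|$ gives $\chi(x_*,\gamma p+J\nu)=0$.

The inequality components of $\nu^i$ are nonnegative, and those of constraints inactive at $x_*$ are eventually zero. So $x_*$ is a Fritz John point. At a regular point every such limit has $\gamma>0$, which gives both remaining claims. ∎

## 6. Important lemmas

Let $G_k$ be the least Lipschitz constant of $\phi(\cdot\,;r_k)$ on $\{y\in F:\|y-x_k\|\le\delta_k\}$. Let $N_k$ be the number of gradients sampled in iteration $k$. The next lemma is the only probabilistic part of the analysis.

**Lemma 6.1.** *Conditionally on the earlier iterations, the expectation of $N_k$ is at most*

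$$K_k=1+8G_k/\varepsilon_k+32G_k^2/\varepsilon_k^2.$$

*Hence, with probability one, every iteration terminates and*

$$\sum_k\frac{N_k}{(k+1)^2K_k}<\infty.\tag{6.1}$$

**Proof.** Drop the index $k$. All the vectors $g$ in Algorithm 3.1 have norm at most $G$. Consider an execution of Step 4 with $N\ge8G/\varepsilon$, and condition on everything before it. Since $\chi>\varepsilon$,

$$2G\tau\le t\chi\varepsilon/4\le Pred/4.$$

By Fubini's theorem, for almost every $\xi$ the sample $y$ lies in $D$ for almost every $\sigma$. The Cauchy step was rejected, so for such $\xi$,

$$\int_0^1\nabla\phi(y)^Td^c\,d\sigma=\phi(x+d^c+\tau\xi)-\phi(x+\tau\xi)\ge-\eta\,Pred-2G\tau\ge-\tfrac12Pred.$$

Put $\omega=\chi(x,g)^2$. The last inequality says that $\mathbb E[\nabla\phi(y)^TZ^2g]\le\omega/2$.

Apply (2.2) with $h=\lambda(\nabla\phi(y)-g)$ and $\lambda=\omega/(8G^2)\le1$. The new value $\omega'$ of $\chi^2$ satisfies

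$$\mathbb E\,\omega'\le\omega-\lambda\omega+4\lambda^2G^2=\omega-\frac{\omega^2}{16G^2}.$$

Define $\psi(v)=v/\varepsilon^4$ for $0\le v\le\varepsilon^2$, and $\psi(v)=2/\varepsilon^2-1/v$ for $v\ge\varepsilon^2$. This function is concave, takes values in $[0,2/\varepsilon^2]$, and has $\psi'(\omega)=\omega^{-2}$. Thus

$$\mathbb E\,\psi(\omega')\le\psi(\omega)-\frac1{16G^2}.$$

Summing over these executions shows that their expected number is at most $32G^2/\varepsilon^2$. There are at most $1+8G/\varepsilon$ other samples. Finally, the series (6.1) has finite expectation. ∎

From here on, fix a run in the probability-one event on which all samples lie in $D$ and the conclusions of Lemma 6.1 hold. Constants may depend on the run.

**Lemma 6.2.** *Suppose A2. Then $G_k\le Cr_k$, and stages $0,\dots,j$ together contain at most $C\bar r_j^4$ iterations. In particular, there are infinitely many stages, $r_k\to\infty$, and $\liminf\chi_k=0$.*

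**Proof.** Both the Lipschitz constant and the oscillation of $\phi(\cdot\,;r)$ on $\Omega$ are at most $Cr$. At a noncritical iteration, (2.3) and $r_k\ge\varepsilon_k^{-2}$ give

$$Ared_k\ge\frac\eta2\min\Big\{\delta_k\varepsilon_k,\frac{\varepsilon_k^2}{G_k}\Big\}\ge\frac{\delta_k\varepsilon_k}{C}\ge\frac1{Cr_k^3}.$$

So stage $j$ has at most $C\bar r_j^4$ iterations. Now sum over the stages, using $\bar r_{j+1}\ge4\bar r_j$. ∎

**Lemma 6.3.** *Suppose A2. Then $V_k$ converges to a limit $V_*$, and*

$$\sum_k\frac{\chi_k}{r_k}\|x_{k+1}-x_k\|<\infty.$$

**Proof.** Let $\Psi_k=(f_k-\inf_\Omega f)/r_k+V_k\ge0$. Since $r_k$ is nondecreasing, $\Psi_k-\Psi_{k+1}\ge Ared_k/r_k$. Hence $\Psi_k$ converges, and (3.3) gives the summability. Also $\Psi_k-V_k\to0$. ∎

The next lemma is a form of the classical trust-region argument that passes from a lower limit to a limit [22, Section 6.4].

**Lemma 6.4.** *Let $c_k\ge0$ satisfy $\liminf c_k=0$ and $\sum c_k\|x_{k+1}-x_k\|<\infty$. Then there are indices $i(k)\ge k$ with $c_{i(k)}\to0$ and $\|x_{i(k)}-x_k\|\to0$.*

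**Proof.** Put $T_k=1/(k+1)+\sum_{i\ge k}c_i\|x_{i+1}-x_i\|$, which tends to $0$. Let $i(k)$ be the first $i\ge k$ with $c_i\le\sqrt{T_k}$. The steps from $k$ to $i(k)$ have total length at most $T_k/\sqrt{T_k}=\sqrt{T_k}$. ∎

## 7. When the growth factor cannot go to infinity

The usual nonsmooth Łojasiewicz inequality [23] concerns subgradients at a single point. It fails for $\partial_\delta h$: for $h(x)=|x|$, this set contains $0$ whenever $|x|<\delta$. We now prove a substitute.

A *curve* in a definable set $S$ means a definable map from an open interval into $S$. Dots denote derivatives along the curve. Relations between derivatives are required at all but finitely many parameter values. The first lemma is an abstract version of Kurdyka's argument [24].

**Lemma 7.1.** *Let $u:S\to\mathbb R$, $e:S\to(0,\infty)$ and $Y:S\to\mathbb R^q$ be definable, with $u$ and $Y$ bounded. Suppose that, for one constant $C$, every curve in $S$ satisfies*

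$$|\dot u|\le Ce\|\dot Y\|_1.\tag{7.1}$$

*Then there are a finite set $U$, an exponent $\theta\in(0,1]$ and $t_0>0$ such that $\operatorname{dist}(u,U)\le e^{1+\theta}$ wherever $e\le t_0$.*

**Proof.** The claim is vacuous if $\inf e>0$, so assume $\inf e=0$. Let

$$U_t=u(\{e\le t\}),\qquad U=\bigcap_{t>0}\operatorname{cl}U_t.$$

The set $U$ is definable, compact and nonempty.

We first show that $U$ is finite. By (T2), for $c\in U_t$ choose $w(t,c)\in S$ definably, with $e\le t$ and $u=c$. By (T3), $U_t$ is, up to a finite set, a union of boundedly many intervals on which every component of $Y(w(t,\cdot))$ is $C^1$ and monotone. The bound does not depend on $t$. On these intervals (7.1) gives

$$1\le Ct\,\|\partial_cY(w(t,c))\|_1.$$

Integrate in $c$. Since $Y$ is bounded, $U_t$ has measure $O(t)$. By (T1), so does its closure. Thus $U$ is a definable null set, and it is finite.

By (T1), $e$ takes every sufficiently small positive value. Let $\omega(t)$ be the supremum of $\operatorname{dist}(u,U)$ on $\{e=t\}$. By (T2), there is a curve, parametrized by $t$, on which $e=t$ and $\operatorname{dist}(u,U)\ge\omega(t)/2$.

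For small $t$, the function $u$ and the components of $Y$ are $C^1$ and monotone along this curve. They have limits at $0$, and $u(0+)\in U$. By (7.1) and (T4), for some $\theta\in(0,1]$,

$$\tfrac12\omega(t)\le|u(t)-u(0+)|\le Ct\,\|Y(t)-Y(0+)\|_1=O(t^{1+2\theta}).$$

Hence $\omega(t)\le t^{1+\theta}$ for small $t$. ∎

To apply this lemma, we treat the sample points as additional variables. Fix $R>0$, and let $h\in\{f,V\}$ be tame. Let $S_h$ be the set of tuples

$$w=(x,\delta,\lambda_0,\dots,\lambda_n,y_0,\dots,y_n)$$

such that:

- $x\in\operatorname{int}F$, $\|x\|\le R$ and $0<\delta\le1$;
- $\lambda_i\ge0$ and $\sum\lambda_i=1$;
- $y_i\in\operatorname{int}F$, $\|y_i-x\|<\delta$, and $h$ is differentiable at $y_i$.

Put $\Gamma_h(w)=\sum\lambda_i\nabla h(y_i)$. Both $S_h$ and $\Gamma_h$ are definable. By Carathéodory's theorem, every element of $\partial_\delta h(x)$ has the form $\Gamma_h(w)$.

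Let $Z_0(x)$ be the diagonal matrix with entries

$$z_0^{(l)}=\min\{1,\ x^{(l)}-\alpha^{(l)},\ \beta^{(l)}-x^{(l)}\}^{1/2}.$$

Then $\|Z_0(x)g\|\le\chi(x,g)$ for every $g$.

**Lemma 7.2.** *There are a bounded definable map $Y_h$ on $S_h$ and a constant $C$ such that every curve in $S_h$ satisfies*

$$\|Z_0(x)^{-1}\dot x\|\le C\|\dot Y_h\|_1,\qquad \Big|\frac{d}{dt}h(x)-\Gamma_h^T\dot x\Big|\le C\delta^{3/4}\|\dot Y_h\|_1.\tag{7.2}$$

**Proof.** Let the components of $Y_h$ be

$$x^{(l)},\qquad z_0^{(l)}(x),\qquad |y_i^{(l)}-x^{(l)}|^{1/4},\qquad |h(y_i)-h(x)|^{1/4}.$$

Away from finitely many parameter values, $(z_0^{(l)})^2$ agrees locally with one of the three terms in its minimum. So $|\dot x^{(l)}|/z_0^{(l)}$ equals either $|\dot x^{(l)}|$ or $2|\dot z_0^{(l)}|$. This proves the first inequality.

Since $h$ is differentiable at $y_i$, the ordinary chain rule applies to $h(y_i)$. It gives

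$$\frac d{dt}h(x)-\nabla h(y_i)^T\dot x=\nabla h(y_i)^T\frac d{dt}(y_i-x)-\frac d{dt}\big(h(y_i)-h(x)\big).\tag{7.3}$$

The function $h$ is Lipschitz on $\{y\in F:\|y\|\le R+1\}$, so the gradients $\nabla h(y_i)$ are uniformly bounded.

Let $b$ be a component of $y_i-x$, or the difference $h(y_i)-h(x)$. Then $|b|\le C\delta$. Away from finitely many parameter values, $b$ is either nonzero or locally identically zero. In both cases

$$|\dot b|=4|b|^{3/4}\Big|\frac d{dt}|b|^{1/4}\Big|\le C\delta^{3/4}\|\dot Y_h\|_1.$$

Insert this in (7.3), multiply by $\lambda_i$ and sum over $i$. ∎

**Lemma 7.3 (Łojasiewicz inequality for sampled gradients).** *Let $h\in\{f,V\}$ be tame, and let $R>0$. There are a finite set $U$ and constants $\theta,t_0>0$ such that*

$$\operatorname{dist}(h(x),U)\le\big(\|Z_0(x)v\|+\delta^{3/4}\big)^{1+\theta}$$

*whenever $x\in\operatorname{int}F$, $\|x\|\le R$, $0<\delta\le1$, $v\in\partial_\delta h(x)$, and the quantity in parentheses is at most $t_0$.*

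**Proof.** By (7.2), condition (7.1) holds on $S_h$ with $u=h(x)$, $e=\|Z_0\Gamma_h\|+\delta^{3/4}$ and $Y=Y_h$. ∎

**Lemma 7.4.** *Suppose that $\{x_k\}$ is bounded, and that either*

*(a) the constraint functions are tame, or*

*(b) every limit point is feasible and regular.*

*Then $\kappa$ is doubled only finitely often.*

**Proof.** We first show that, for some $\theta>0$,

$$\bar r_j|\bar V_j-V_*|=O(\bar r_j^{-\theta}).\tag{7.4}$$

In case (a), $V$ is tame. Write $\bar g_j=p+\bar r_jv$, with $\|p\|\le L$ and $v\in\partial_{\bar r_j^{-2}}V(\bar x_j)$. Since $\chi(\bar x_j,\bar g_j)\le1$, we have $\|Z_0(\bar x_j)v\|\le(1+L)/\bar r_j$. Lemma 7.3 gives $\operatorname{dist}(\bar V_j,U)=O(\bar r_j^{-1-\theta})$. The set $U$ is finite and $\bar V_j\to V_*$, so the nearest element of $U$ is eventually $V_*$. This proves (7.4).

In case (b), $V_*=0$. Lemma 5.1(b), applied to convergent subsequences of $\{\bar x_j\}$, shows that $\bar r_jA^+(\bar x_j)$ is bounded. Thus (7.4) holds with $\theta=1$.

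Now suppose that $\kappa\to\infty$. Then $\bar r_j$ grows faster than every geometric sequence, and (7.4) yields

$$\bar r_{j-1}|\bar V_j-\bar V_{j-1}|=O(\bar r_{j-1}^{-\theta})=o(4^{-j}).$$

So (3.2) holds only finitely often, a contradiction. ∎

For smooth augmented Lagrangian methods, a Łojasiewicz inequality for the violation was used in a related way in [25].

## 8. Convergence when the growth factor is bounded

In this section $\kappa$ has a final value $2^s$, where $s\ge2$ is an integer. Then

$$4^j\le\bar r_j\le2^{sj}.\tag{8.1}$$

Let $P_j$ be the sum of the actual reductions in stage $j$.

**Lemma 8.1.** *Suppose A2, and let $\kappa$ be bounded. For all large $j$,*

$$\bar r_j|\bar V_j-V_*|\le4^{-j},\qquad |P_{j+1}-(\bar f_j-\bar f_{j+1})|\le2^s4^{-j}.\tag{8.2}$$

*Moreover, $\bar f_j$ converges to a limit $f_*$, and $\sum\chi_k\|x_{k+1}-x_k\|<\infty$.*

**Proof.** Condition (3.2) eventually fails, so $|\bar V_{j+1}-\bar V_j|\le4^{-j-1}/\bar r_j$ for large $j$. Summing from $j$ onward gives the first inequality.

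Stage $j+1$ moves from $\bar x_j$ to $\bar x_{j+1}$ with a fixed penalty parameter. Hence

$$P_{j+1}=\bar f_j-\bar f_{j+1}+\bar r_{j+1}(\bar V_j-\bar V_{j+1}).$$

Since $\bar r_{j+1}\le2^s\bar r_j$, the second inequality follows.

The numbers $P_j$ are nonnegative and $f$ is bounded, so (8.2) gives $\sum P_j<\infty$. It then gives $\sum|\bar f_j-\bar f_{j+1}|<\infty$. The last claim follows from (3.3). ∎

**Lemma 8.2.** *Suppose that $f$ and the constraint functions are tame, and that $\{x_k\}$ is bounded. Then $\kappa$ is bounded, and there is $\theta\in(0,1]$ such that $|\bar f_j-f_*|\le2^{-(1+\theta)j}$ for all large $j$.*

**Proof.** The first claim is Lemma 7.4(a). Choose $R\ge\sup\|x_k\|$, and write $r=\delta^{-1/2}$. Let $S$ be the definable set of pairs $(w,\varepsilon)$ with $w\in S_f\cap S_V$, $0<\varepsilon\le1$ and

$$\varepsilon^{-2}\le r\le\varepsilon^{-s},\qquad r|V(x)-V_*|\le\varepsilon^2,\qquad\|Z_0(x)(\Gamma_f+r\Gamma_V)\|\le\varepsilon.\tag{8.3}$$

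By (8.1), (8.2) and Carathéodory's theorem, each large $j$ supplies an element of $S$ with $x=\bar x_j$, $r=\bar r_j$ and $\varepsilon=2^{-j}$.

Consider a curve in $S$, and let $\dot f$ and $\dot V$ be the derivatives of $f(x)$ and $V(x)$ along it. Apply Lemma 7.2 to $f$ and to $V$. Since $(1+r)\delta^{3/4}\le2r^{-1/2}\le2\varepsilon$, we obtain

$$|\dot f+r\dot V|\le C\varepsilon\big(\|\dot Y_f\|_1+\|\dot Y_V\|_1\big).\tag{8.4}$$

It remains to control $r\dot V$. Put $b=|V(x)-V_*|$ and $\mu=1/(s+2)$. By (8.3),

$$rb^{1-\mu}\le r^\mu\varepsilon^{2-2\mu}\le\varepsilon^{2-(s+2)\mu}=\varepsilon.$$

Therefore

$$r|\dot V|=\frac1\mu\,rb^{1-\mu}\Big|\frac d{dt}b^\mu\Big|\le(s+2)\,\varepsilon\,\Big|\frac d{dt}b^\mu\Big|.\tag{8.5}$$

This also holds on intervals where $b$ vanishes identically.

By (8.4) and (8.5), Lemma 7.1 applies with $u=f(x)$, $e=\varepsilon$ and $Y=(Y_f,Y_V,b^\mu)$. So, for large $j$, $\bar f_j$ lies within $2^{-(1+\theta)j}$ of a fixed finite set. Since $\bar f_j\to f_*$, the nearest element of that set is eventually $f_*$. ∎

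## 9. Global convergence outcomes

By Lemma 5.1, an asymptotically stationary point is a Fritz John point or an infeasible Mayer–Bliss point. If it is feasible and regular, it is a KKT point.

**Theorem 9.1.** *Suppose A1. For almost every run of Algorithm 3.3 that satisfies A2, the following hold.*

*(i) There are infinitely many stages, $\chi(\bar x_j,\bar g_j)\le2^{-j}$, and every limit point of $\{\bar x_j\}$ is asymptotically stationary.*

*(ii) Every limit point of $\{x_k\}$ is feasible or is an infeasible Mayer–Bliss point.*

*(iii) If $\kappa$ is bounded, every limit point of $\{x_k\}$ is asymptotically stationary. This is the case when $\{x_k\}$ is bounded and either the constraint functions are tame or all limit points are feasible and regular.*

**Proof.** Part (i) follows from Lemma 6.2 and the definition of a critical iteration.

For (ii), Lemmas 6.2 and 6.3 allow us to apply Lemma 6.4 with $c_k=\chi_k/r_k$. Every limit point is then the limit of a subsequence on which $\chi_k/r_k\to0$, and Lemma 5.1(a) applies.

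For (iii), Lemma 8.1 allows us to apply Lemma 6.4 with $c_k=\chi_k$. Every limit point is then the limit of a subsequence on which $\chi_k\to0$. The final assertion is Lemma 7.4. ∎

The next corollary covers the smooth setting of [1], with no condition on the Hessian approximations or the penalty parameter.

**Corollary 9.2.** *In Theorem 9.1, suppose also that $f$ and $A$ have Lipschitz gradients on $\Omega$. Let $Z_k=Z(x_k,\nabla\phi(x_k;r_k))$. Then*

$$\liminf_{k\to\infty}\|Z_k\nabla\phi(x_k;r_k)\|=0,\qquad\lim_{k\to\infty}\|Z_k\nabla A_kW_kA_k\|=0.$$

**Proof.** The gradient $\nabla V=\nabla A\,A^+$ is bounded and Lipschitz on $\Omega$. Hence

$$\|g_k-\nabla\phi(x_k;r_k)\|\le Cr_k\delta_k=C/r_k.$$

The first claim follows from Theorem 9.1(i) and (2.1).

Let $i(k)$ be given by Lemma 6.4 for $c_k=\chi_k/r_k$. Both $g_{i(k)}/r_{i(k)}$ and $\nabla\phi(x_k;r_k)/r_k$ differ from $\nabla V(x_k)$ by $o(1)$. So (2.1) gives $\|Z_k\nabla\phi(x_k;r_k)\|/r_k\to0$. Since $\|Z_k\nabla f_k\|/r_k\to0$, the second claim follows. ∎

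We can now prove the main result.

**Theorem 9.3.** *Suppose A1, and let $f,a_1,\dots,a_m$ be tame. For almost every run of Algorithm 3.3 with bounded iterates,*

$$\sum_{k=0}^\infty\|x_{k+1}-x_k\|<\infty.$$

*The iterates converge to an asymptotically stationary point $x_*$. Thus $x_*$ is a Fritz John point or an infeasible Mayer–Bliss point, and it is a KKT point if it is feasible and regular.*

*Let $M_k$ be the number of sample points and trial points evaluated in iterations $0,\dots,k$. There are $C,b>0$, depending on the problem and the run, such that*

$$\|x_k-x_*\|\le CM_k^{-b}\le C(k+1)^{-b}\qquad\text{for all }k.$$

*If all the bounds $\alpha$ and $\beta$ are finite, these conclusions hold with probability one from every interior starting point.*

**Proof.** By Lemma 8.2 and (8.2), $P_j\le C2^{-(1+\theta)j}$. Every noncritical iteration of stage $j$ has $\chi_k>2^{-j}$. By (3.3), the steps of that stage therefore have total length at most

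$$\frac{P_j}{\eta2^{-j}}\le C2^{-\theta j}.$$

These lengths are summable. Hence $x_k$ converges to a point $x_*$, and

$$\|x_k-x_*\|\le C2^{-\theta j}\qquad\text{for $k$ in stage $j$}.\tag{9.1}$$

The limit is asymptotically stationary by Theorem 9.1(i).

Now let $k$ belong to stage $j$. Lemma 6.2 gives $k+1\le C\bar r_j^4$. It also gives $K_i\le C\bar r_j^2\,4^j\le C\bar r_j^3$ for $i\le k$. Each gradient sample is followed by at most two trial points. By (6.1) and (8.1),

$$M_k\le3\sum_{i\le k}N_i\le C(k+1)^2\max_{i\le k}K_i\le C\bar r_j^{11}\le C2^{11sj}.$$

Together with (9.1), this proves the rate with $b=\theta/(11s)$. Finally, $M_k\ge k+1$ because every iteration draws a sample. ∎

## 10. Concluding remarks

The active-set penalty function and the Coleman–Li scaling of [1] remain usable when the data are only Lipschitz. For tame data and bounded iterates, a statement about a lower limit becomes almost sure convergence of the whole sequence, with finite length and a polynomial rate. Two ingredients make this possible: the approximate chain rule of Lemma 7.2, and the test (3.2), which adjusts the growth of the penalty to an unknown Łojasiewicz exponent.

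The results concern Algorithm 3.3, whose acceptance test, treatment of rejected steps and parameter updates differ from those in [1]. If the growth factor is unbounded, which we have not excluded for general Lipschitz constraints, Fritz John conditions are proved only at feasible limit points of $\{\bar x_j\}$. The exponent $b$ has not been optimized, and no numerical experiments are reported. Whether the method can be adapted to o-minimal structures that are not polynomially bounded is left open.
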